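\documentclass{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage[round]{natbib}
\usepackage{parskip}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\regh}{\mathbf{Reg}_{\mathsf{CB},h}(T)}
\newcommand{\regsq}{\mathbf{Reg}_{\mathsf{Sq}}(T)}
\newcommand{\smooth}{\mathsf{Smooth}_h}
\newcommand{\Tsq}{\mathcal{T}_{\mathsf{Sq}}}
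\newcommand{\Tsample}{\mathcal{T}_{\mathsf{Sample}}}
\newcommand{\Msq}{\mathcal{M}_{\mathsf{Sq}}}
\newcommand{\Msample}{\mathcal{M}_{\mathsf{Sample}}}
\newcommand{\igw}{\textsf{SmoothIGW}}
\newcommand{\corral}{\textsf{CORRAL}}

\title{Smooth Regret by Centering: A Short Analysis of \igw}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Smooth regret makes contextual bandits tractable on arbitrary action spaces. Zhu and Mineiro (2022) proved that their oracle-efficient algorithm \igw{} has smooth regret at most $\sqrt{4T\,\regsq/h}$. We give a short proof of this theorem, with the same algorithm and the same constant. Regret does not change when a constant is added to every loss, so the prediction error may be centered under the learner's own distribution. After centering, the analysis consists of completing one square at one action. The smoothness level $h$ enters only when this inequality is averaged. As a result, a single run also attains the guarantee for unknown $h$ that was originally obtained with a master algorithm.
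\end{abstract}

\section{Introduction}

In a contextual bandit problem, a learner repeatedly sees a context, picks an action, and observes the loss of that action alone. With finitely many actions, inverse gap weighting (IGW) reduces the problem to online regression \citep{abe1999,foster2020}. With infinitely many, the best action may be impossible to find. One remedy is to compete with distributions over actions that are not too concentrated \citep{krishnamurthy2020}.

\citet{zhu2022} take as their benchmark the best distribution, context by context, whose density is at most $1/h$. Their main theorem shows that a smoothed form of IGW has regret of order $\sqrt{T/h}$ against it. The proof bounds a Decision-Estimation Coefficient (DEC; \citealp{foster2021}) through convex conjugacy and a $\chi^2$-divergence. The same framework has since been used for other sampling rules and other losses \citep{farsang2022,rucker2023,qin2026}.

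A more elementary approach splits the regret into three terms: the cost of exploring, the prediction error on the learner's action, and the prediction error on the comparator's action. \citet[Proposition~4.3]{foster2023} do this for finitely many actions. \citet{yin2026}, the work closest to ours, do it for smooth regret with a log-loss variant of \igw. The two error terms need separate inequalities, and both must be paid for out of the same regression guarantee.

\paragraph{Contributions.}
We show that the middle term can be deleted at no cost. Shifting all losses by a constant leaves the regret unchanged. The shift that makes the middle term zero is also the one that minimizes the learner's mean squared error. What remains is a single pointwise inequality. This gives a self-contained proof of Theorem~1 of \citet{zhu2022}, and it strengthens their per-round bound by replacing the mean squared error with a variance.

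The pointwise inequality mentions neither the comparator nor $h$. Hence one run of \igw{} also achieves the bound in their Theorem~2, for all $h$ at once and without logarithmic factors.

\subsection{Paper Organization}
Section~\ref{sec:setting} fixes the model. Section~\ref{sec:alg} states the algorithm and the main theorem, and compares our argument with earlier ones. Section~\ref{sec:adaptive} treats unknown $h$, and Section~\ref{sec:discussion} concludes. The complete proof of the main theorem is in Appendix~\ref{app:main}.

\section{Problem Setting}
\label{sec:setting}

We use the model of \citet{zhu2022}. In round $t=1,\dots,T$, nature picks a context $x_t\in\cX$, possibly adaptively, and draws a loss function $\ell_t:\cA\to[0,1]$. The learner sees $x_t$, draws $a_t\in\cA$ using fresh randomness, and observes $\ell_t(a_t)$. Let $\cH_t$ denote the learner's information just before this draw, including $x_t$. A class $\cF$ of functions $\cX\times\cA\to[0,1]$ models the mean loss.

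\begin{assumption}[Realizability]
\label{asm:real}
Some $f^\star\in\cF$ satisfies $\E[\ell_t(a)\mid\cH_t]=f^\star(x_t,a)$ for all $t$ and $a$.
\end{assumption}

Since $a_t$ and $\ell_t$ are independent given $\cH_t$, it follows that
\begin{equation}
\E[\ell_t(a_t)\mid\cH_t,a_t]=f^\star(x_t,a_t).
\label{eq:real}
\end{equation}

\paragraph{The smooth regret.}
Fix a base probability measure $\mu$ on $\cA$. For $h\in(0,1]$, let $\cQ_h$ consist of the probability measures $Q\ll\mu$ with $dQ/d\mu\le1/h$. The benchmark and the smooth regret are
\[
\smooth(x):=\inf_{Q\in\cQ_h}\E_{a\sim Q}[f^\star(x,a)],
\qquad
\regh:=\E\left[\sum_{t=1}^T\bigl(f^\star(x_t,a_t)-\smooth(x_t)\bigr)\right].
\]

\subsection{Computational Oracles}

\paragraph{The regression oracle.}
In round $t$, an online regression oracle supplies a predictor $\wh f_t:\cX\times\cA\to[0,1]$, which is part of $\cH_t$. It then receives $(x_t,a_t,\ell_t(a_t))$. Evaluating $\wh f_t$, minimizing $\wh f_t(x_t,\cdot)$, and updating each take time at most $\Tsq$, and the oracle uses memory at most $\Msq$. Its realized regret is
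\[
Z:=\sum_{t=1}^T\bigl(\wh f_t(x_t,a_t)-\ell_t(a_t)\bigr)^2-\inf_{f\in\cF}\sum_{t=1}^T\bigl(f(x_t,a_t)-\ell_t(a_t)\bigr)^2.
\]
\citet{zhu2022} assume that an expectation of $Z$ is at most a known number $\regsq>0$ with probability at least $1-1/T$. We allow that expectation to be either unconditional or conditional.

\begin{assumption}
\label{asm:oracle}
On every adaptively generated sequence of examples, one of the following holds:
\begin{enumerate}
\item[(i)] $\E[Z]\le\regsq$;
\item[(ii)] for some $\sigma$-field $\cG$, we have $\E[Z\mid\cG]\le\regsq$ with probability at least $1-1/T$, where $\regsq\ge1$.
\end{enumerate}
\end{assumption}

Case (ii) includes a high-probability bound on $Z$ itself. The normalization $\regsq\ge1$ pays for the failure event. Some such convention is necessary, and the original proof also needs one to absorb its additive $O(1)$ term (see Remark~\ref{rem:failure}). Since $Z\le T$, the failure event adds at most $1$ to $\E[Z]$. So in both cases
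\begin{equation}
\E[Z]\le2\,\regsq,
\label{eq:oracle}
\end{equation}
which is all that our two theorems use.

\paragraph{The sampling oracle.}
A second oracle returns a draw from $\mu$ in time $\Tsample$ and memory $\Msample$. As in the original paper, the cost of storing an action is absorbed into the $O(\cdot)$ notation.

\subsection{Additional Notation}
For a distribution $P$ on $\cA$, we write $\E_P[g]$ and $\Var_P(g)$ for the mean and variance of $g(a)$ when $a\sim P$. The point mass at $a$ is $\mathbb{I}_a$. All functions and choices of minimizers are taken to be measurable.

\section{Short Analysis of \igw}
\label{sec:alg}

Algorithm~\ref{alg:main} is \igw{} with its rejection sampler written inline. The original version takes $h$ and an exploration parameter $\gamma>0$, but it depends on them only through
\[
\eps:=\frac1{h\gamma}.
\]

\begin{algorithm}[H]
\caption{\igw{} \citep{zhu2022}}
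\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE Parameter $\eps>0$, regression oracle, sampling oracle.
\FOR{$t=1,\dots,T$}
\STATE Get $x_t$, the predictor $\wh f_t$, and a minimizer $\wh a_t$ of $\wh f_t(x_t,\cdot)$.
\STATE Draw a proposal $z_t\sim\mu$.
\STATE Play $a_t=z_t$ with probability $m_t(z_t)$, defined in Eq.~\eqref{eq:m}. Otherwise play $a_t=\wh a_t$.
\STATE Pass $(x_t,a_t,\ell_t(a_t))$ to the regression oracle.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\paragraph{The sampling distribution.}
The predicted gap of an action and its acceptance probability are
\begin{equation}
\Delta_t(a):=\wh f_t(x_t,a)-\wh f_t(x_t,\wh a_t)\ge0,
\qquad
m_t(a):=\frac{\eps}{\eps+\Delta_t(a)}=\frac1{1+h\gamma\Delta_t(a)}.
\label{eq:m}
\end{equation}

\begin{proposition}[\citealp{zhu2022}]
\label{prop:law}
Given $\cH_t$, the action $a_t$ has law
\begin{equation}
P_t:=m_t\,\mu+\bigl(1-\E_\mu[m_t]\bigr)\,\mathbb{I}_{\wh a_t}.
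\label{eq:P}
\end{equation}
\end{proposition}
\begin{proof}
The proposal lands in a set $\omega$ and is accepted with probability $\int_\omega m_t\,d\mu$. All remaining probability goes to $\wh a_t$.
\end{proof}

The main theorem is the following.

\begin{theorem}[\citealp{zhu2022}, Theorem~1]
\label{thm:main}
Let $h\in(0,1]$. Under Assumptions~\ref{asm:real} and~\ref{asm:oracle}, Algorithm~\ref{alg:main} with $\gamma=\sqrt{4T/(h\,\regsq)}$ and $\eps=1/(h\gamma)$ satisfies
\[
\regh\le\sqrt{4T\,\regsq/h}.
\]
It takes time $O(\Tsq+\Tsample)$ per round and memory $O(\Msq+\Msample)$.
\end{theorem}

\paragraph{Key features of the proof.}
Our argument differs from the two earlier approaches as follows.
\begin{itemize}
\item \emph{No divergence between comparator and learner.}
\citet[Lemmas~1--3]{zhu2022} compute a convex conjugate and derive from it a $\chi^2$ bound. They then treat the atom at $\wh a_t$ by a separate inequality, apply the bound to the remaining sub-probability measure, and expand the $\chi^2$ term to cancel it against the predicted gaps. We need none of these steps. In particular, we never form the density of the comparator with respect to the learner.

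\item \emph{One error term instead of two.}
We keep two ideas from the three-term approach. One is the bound on the mean predicted gap. The other is to complete a square at the comparator's action so that its gap cancels \citep{foster2020,foster2023}. \citet[Lemmas~11 and~12]{yin2026} carry out the log-loss analogue of this step action by action for smooth comparators. Centering removes the remaining term, and with it the need to divide the squared error between two bounds.

\item \emph{The constant needs no extra work.}
Without centering, bounding the learner's error by Cauchy--Schwarz gives $(\sqrt2+\sqrt h)\sqrt{T\,\regsq/h}$, even in case (i). This misses Theorem~\ref{thm:main} for $h\ge0.35$. With centering, the term $\sqrt h$ does not arise.
\end{itemize}
Centering is itself a familiar device. It is used in bandits with action-independent confounding \citep{krishnamurthy2018} and in variational formulas for $f$-divergences \citep{ruderman2012}. The same invariance motivates running IGW on estimated treatment effects \citep{carranza2023}. Our contribution is to use it to shorten the present proof.

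\paragraph{Proof sketch for Theorem~\ref{thm:main}.}
Fix a round and drop $t$ and $x_t$. Let $u$ be the error $\wh f-f^\star$ minus its mean under $P$. The learner's regret to a single action $a$ is exactly $\E_P[\Delta]-\Delta(a)+u(a)$. Completing a square bounds this by $2\eps+m(a)u(a)^2/(4\eps)$. Averaging over $a\sim Q\in\cQ_h$ turns $mu^2$ into at most $1/h$ times the learner's mean squared error, whose sum over rounds the oracle controls. Appendix~\ref{app:main} gives every step.

\section{Adapting to Unknown Smoothness with a Single Run}
\label{sec:adaptive}

For unknown $h$, \citet[Theorem~2]{zhu2022} obtain regret $\widetilde O(1/\eta+\eta T\,\regsq/h)$ for all $h$, where $\eta$ is a learning rate. They run the \corral{} master algorithm \citep{agarwal2017} over $\lceil\log T\rceil$ modified copies of \igw, which requires weighted regression oracles and a stability analysis. Algorithm~\ref{alg:main} alone achieves this bound.

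\begin{theorem}
\label{thm:adaptive}
Let $\eta\in(0,1]$. Under Assumptions~\ref{asm:real} and~\ref{asm:oracle}, Algorithm~\ref{alg:main} with $\eps=1/(\eta T)$ satisfies
\[
\regh\le\frac2\eta+\frac{\eta\,T\,\regsq}{2h}\qquad\text{for all }h\in(0,1],
\]
with the runtime and memory of Theorem~\ref{thm:main}.
\end{theorem}

The reason is that $h$ is needed only in the analysis. With hindsight, one can also read this off the original DEC bound by varying $h$ while holding $h\gamma$ fixed.

\begin{remark}
\label{rem:pareto}
For $\beta\in[0,1]$, the choice $\eps=(\regsq/T)^{\beta/(1+\beta)}$ gives
\[
\regh\le3\,T^{\frac1{1+\beta}}\,\regsq^{\frac\beta{1+\beta}}\,h^{-\beta}\qquad\text{for all }h\in(0,1].
\]
These are the adaptive rates of \citet{krishnamurthy2020}, which \citet{zhu2022} also recover through \corral.
\end{remark}

Both statements are proved in Appendix~\ref{app:adaptive}.

\section{Discussion}
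\label{sec:discussion}

The proof uses two properties of the sampling distribution: it dominates $m\mu$, and its mean predicted gap is at most $\eps$. The atom at the greedy action matters only because its gap is zero. Centering relies on the square loss, for which subtracting the mean cannot increase the error. We do not know whether a similar step shortens the first-order analysis of \citet{yin2026}, where the error is of Hellinger type.

\appendix

\section{Proofs and Supporting Results from Section~\ref{sec:alg}}
\label{app:main}

\subsection{Supporting Result}

Consider one round. Let $\wh f:\cA\to[0,1]$ have minimizer $\wh a$, let $\eps>0$, and define $\Delta$, $m$ and $P$ as in Eqs.~\eqref{eq:m} and~\eqref{eq:P}.

\begin{lemma}
\label{lem:main}
For every $f:\cA\to[0,1]$, every $h\in(0,1]$ and every $Q\in\cQ_h$,
\[
\E_P[f]-\E_Q[f]\le2\eps+\frac{\Var_P(\wh f-f)}{4\eps h}.
\]
\end{lemma}

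\begin{proof}
Since $\Delta(\wh a)=0$ and $m\Delta\le\eps$, we have $\E_P[\Delta]=\E_\mu[m\Delta]\le\eps$. Let $u:=(\wh f-f)-\E_P[\wh f-f]$ be the centered error. For every action $a$,
\begin{equation}
\E_P[f]-f(a)
\;=\;\E_P[\Delta]-\Delta(a)+u(a)
\;\le\;2\eps-\frac{\eps}{m(a)}+u(a)
\;\le\;2\eps+\frac{m(a)\,u(a)^2}{4\eps}.
\label{eq:pointwise}
\end{equation}
The first inequality uses $\eps/m=\eps+\Delta$, and the second is $(mu-2\eps)^2\ge0$ divided by $4\eps m$. Now average Eq.~\eqref{eq:pointwise} over $a\sim Q$. Because $hQ\le\mu$ and $m\mu\le P$ as measures,
\[
h\,\E_Q[mu^2]\le\E_\mu[mu^2]\le\E_P[u^2]=\Var_P(\wh f-f).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
What remains is the standard reduction to regression \citep{foster2020}. Put
\[
e_t:=\wh f_t(x_t,a_t)-f^\star(x_t,a_t),
\qquad
\xi_t:=f^\star(x_t,a_t)-\ell_t(a_t).
\]
Since $f^\star\in\cF$, we have $Z\ge\sum_t\bigl((e_t+\xi_t)^2-\xi_t^2\bigr)=\sum_t(e_t^2+2e_t\xi_t)$. By Eq.~\eqref{eq:real}, $\E[e_t\xi_t]=0$. Hence $\sum_t\E[e_t^2]\le\E[Z]$.

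Given $\cH_t$, apply Lemma~\ref{lem:main} to $\wh f_t(x_t,\cdot)$ and $f^\star(x_t,\cdot)$. By Proposition~\ref{prop:law}, the variance in the lemma is at most $\E[e_t^2\mid\cH_t]$. Take the supremum over $Q\in\cQ_h$, take expectations, and sum over $t$. This gives
\begin{equation}
\regh\le2\eps T+\frac{\E[Z]}{4\eps h}\le2\eps T+\frac{\regsq}{2\eps h}
\qquad\text{for all }\eps>0,\ h\in(0,1],
\label{eq:master}
\end{equation}
where the last step is Eq.~\eqref{eq:oracle}. The stated $\gamma$ corresponds to $\eps=\sqrt{\regsq/(4hT)}$. With this value, each of the two terms on the right equals $\sqrt{T\,\regsq/h}$, which proves the regret bound.

\emph{Computational complexity.}
A round uses one minimization, one draw from $\mu$, two evaluations of $\wh f_t$, one coin flip, and one update. Outside the oracles it stores two actions and $O(1)$ numbers. So the time per round is $O(\Tsq+\Tsample)$ and the memory is $O(\Msq+\Msample)$.
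\end{proof}

\begin{remark}[The oracle's failure event]
\label{rem:failure}
In case (i) of Assumption~\ref{asm:oracle}, the first inequality of Eq.~\eqref{eq:master} with the original tuning $\gamma=\sqrt{8T/(h\,\regsq)}$ gives $\sqrt{2T\,\regsq/h}$. Suppose instead that (i) holds conditionally on an event of probability at least $1-1/T$ that is decided before round one. Conditioning on that event gives $\sqrt{2T\,\regsq/h}+1$ for any $\regsq>0$. This is the bound that \citet{zhu2022} reach before absorbing the additive term.

That term cannot be absorbed without some lower bound on $\regsq$. Take $\cA=\{0,1\}$ with uniform $\mu$, $h=1/2$, $\ell_t(a)=f^\star(a)=a$ and $\cF=\{f^\star\}$. Let the oracle predict $1-f^\star$ in all rounds with probability $1/T$, and $f^\star$ otherwise. Then $Z=0$ with probability $1-1/T$, yet $\regh\ge1/2$ for every $\gamma$.
\end{remark}

\section{Proofs from Section~\ref{sec:adaptive}}
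\label{app:adaptive}

\begin{proof}[Proof of Theorem~\ref{thm:adaptive}]
Substitute $\eps=1/(\eta T)$, which does not depend on $h$, into Eq.~\eqref{eq:master}. The computational cost is the same for every $\eps$.
\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:pareto}]
Write $r:=\regsq/T$, so that $\eps=r^{\beta/(1+\beta)}$ and $(r/\eps)^\beta=\eps$. Combine Eq.~\eqref{eq:master} with the trivial bound $\regh\le T$, and use $\min\{1,y\}\le y^\beta$ for $y>0$:
\[
\frac{\regh}{T}
\le2\eps+\min\Bigl\{1,\frac r{\eps h}\Bigr\}
\le2\eps+\Bigl(\frac r{\eps h}\Bigr)^{\beta}
=\eps\,(2+h^{-\beta})
\le3\eps h^{-\beta}.\qedhere
\]
\end{proof}

\end{document}
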